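\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\allowdisplaybreaks

\title{Exact Equivalence between Empirical Welfare Maximization and Convex Least Squares in Policy Learning}
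\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Policy learning seeks a rule that assigns treatments from covariates so that welfare is high. Such a rule can be trained by empirical welfare maximization (EWM) or by thresholding a least squares estimate of the conditional average treatment effect (CATE). \citet{Kato2025} showed that the two coincide for a nonconvex regression model whose members take only the values $\pm1$, and that for randomized policies they agree in the limit as a scale parameter $\lambda$ tends to zero. This study proves the equivalence for a convex model and at an explicit positive $\lambda$. For any class of $0$--$1$ policies with VC dimension $V$, least squares over the convex hull of the class exactly maximizes the unregularized empirical welfare with probability $1-O(\lambda\sqrt{Vn})$. This holds for discrete outcomes, such as binary responses in an experiment, and for continuous outcomes with finite Fisher information. For arbitrary classes of randomized policies, we bound the distance between the two trained policies whenever the outcomes are nondegenerate, and in the continuous case we also bound the total variation distance between their laws. The order $\lambda\sqrt{Vn}$ is sharp. In a Gaussian benchmark with growing complexity, no estimator with the same Lipschitz constant as least squares agrees with EWM more often in the limit. Finally, a convex model that reproduces EWM on every sample exists if and only if the policy class is closed under unions and intersections. For every other class, any continuous CATE estimator whose plug-in policy stays in the class loses at least a quarter of the range of empirical welfare in the worst case, and this constant is best possible.
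\end{abstract}

\section{Introduction}
Choosing who should be treated is a basic use of experimental and observational data \citep{Manski2004}. In \emph{policy learning}, the choice is made by a function of the covariates, selected from a class that reflects what the decision maker can implement \citep{Kitagawa2018,Athey2021}. \emph{Empirical welfare maximization} (EWM) selects the member of the class with the largest estimated welfare. The \emph{plug-in} approach fits the conditional average treatment effect (CATE) by regression and reads the policy off the fit.

\citet{Kato2025} connects the two approaches through the change of variables $g=2\pi-1$. For $0$--$1$ policies, EWM is least squares over the resulting $\{-1,1\}$-valued functions. For $[0,1]$-policies, least squares at scale $\lambda$ is EWM with a quadratic penalty, and EWM itself is recovered as $\lambda\to0$. \citet{Kato2026} extends the penalized identity to several treatments and derives welfare bounds from it. Two gaps remain. A set of $\{-1,1\}$-valued functions with more than one element is not convex, so the exact result does not reach a convex regression model. The limiting result does not say how small $\lambda$ must be. The penalty changes welfare by $O(\lambda)$, but policies with nearly equal welfare can treat very different people.

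A related question has been studied for linear programs. A small enough quadratic penalty preserves optimality \citep{Mangasarian1979}, and \citet{GonzalezSanz2024} express the threshold in terms of the unknown solution. For a standard Gaussian cost vector, \citet[Corollary~2.2]{FKPS2025} bound the probability of failure; in our notation their bound is $\lambda n+\lambda^2n/2$. \citet{Friedlander2026} identifies the threshold over a $0/1$ polytope with a stability radius and bounds its lower tail under Gaussian perturbations of an arbitrary cost vector. The Gaussian case of Theorem~\ref{thm:binary}(b) below concerns the same event, and we claim no priority for that case. The classical isolation lemmas \citep{MVV1987,Beier2006} allow other distributions, but they pay a factor $n$ and need small atoms or a bounded density, so they say nothing about binary outcomes. In learning theory, \citet{Caponnetto2006} show that the $o(n^{-1/2})$-approximate empirical minimizers over a fixed Donsker class have vanishing diameter, which gives asymptotic closeness but not equality.

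Our message is that EWM is equivalent to a \emph{convex} least squares problem as soon as $\lambda$ is small relative to the reciprocal of the complexity of the policy class, and that this requires neither Gaussian outcomes nor a polyhedral class. For a class of VC dimension $V$, the condition is $\lambda\ll1/\sqrt{Vn}$. The main new tool is an isolation lemma (Lemma~\ref{lem:isolation}) that holds for arbitrary independent nondegenerate outcomes and depends on the class only through its complexity.

\paragraph{Contributions.}
Our results are as follows.
\begin{enumerate}
\item \textbf{Exact equivalence.} For any class of $0$--$1$ policies, least squares over the convex hull solves the unregularized EWM problem with probability $1-O(\lambda\sqrt{Vn})$, for discrete and for smoothly distributed outcomes (Theorem~\ref{thm:binary}).
\item \textbf{Randomized policies.} For any class of $[0,1]$-policies, we replace the limit $\lambda\to0$ in \citet{Kato2025} by finite-sample bounds on the distance between the two policies and between their laws (Theorem~\ref{thm:randomized}).
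\item \textbf{Optimality.} The scale $1/\sqrt{Vn}$ cannot be enlarged. In a Gaussian benchmark, least squares is asymptotically optimal among all estimators with the same Lipschitz constant (Theorem~\ref{thm:sharp}).
\item \textbf{Equivalence for every sample.} The exceptional event can be removed exactly for lattices of policies. All other classes incur a worst-case relative loss of at least $1/4$, and this constant is sharp (Theorem~\ref{thm:lattice}).
\end{enumerate}

\section{Setup}
The framework is that of \citet{Kitagawa2018} and \citet{Kato2025}.

\paragraph{Observations.}
The data are $n$ i.i.d.\ triples $(Y_i,D_i,X_i)$, consisting of an outcome $Y_i\in\bbR$, a treatment $D_i\in\{0,1\}$, and covariates $X_i\in\calX$. We call $(X_i,D_i)_{i\le n}$ the \emph{design}.

\paragraph{Potential outcomes.}
We observe $Y_i=Y_{D_i,i}$, and the potential outcomes $(Y_{0,i},Y_{1,i})$ are independent of $D_i$ given $X_i$. The propensity score $e(x)=P(D=1\mid X=x)$ is known and lies in $(\epsilon,1-\epsilon)$ for some $\epsilon>0$.

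\paragraph{Policy and welfare.}
A policy class $\Pi$ is a nonempty set of functions $\pi\colon\calX\to[0,1]$. The welfare of $\pi$ is $W(\pi)=E[Y_1\pi(X)+Y_0(1-\pi(X))]$, and its regret is $\sup_{\pi'\in\Pi}W(\pi')-W(\pi)$.

\paragraph{Pseudo-outcomes.}
The inverse probability weighted (IPW) pseudo-outcome is
\[
\Gamma_i\coloneqq\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)},\qquad\Gamma\coloneqq(\Gamma_1,\dots,\Gamma_n).
\]
Its mean given $X_i$ is the CATE at $X_i$.

\subsection*{Notation and assumptions}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n\coloneqq\|\cdot\|/\sqrt n$, and $x_+\coloneqq\max\{x,0\}$. Both approaches see a policy only through its values on the sample, so we work with
\[
\calG\coloneqq\bigl\{(2\pi(X_i)-1)_{i\le n}:\pi\in\Pi\bigr\}\subset[-1,1]^n,\qquad\calC\coloneqq\conv\calG,\qquad h(y)\coloneqq\max_{g\in\calG}\ip yg .
\]
We take $\calG$ to be compact, passing to its closure if necessary.

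From now on, probabilities and expectations are conditional on the design. The $\Gamma_i$ are then independent, and we assume that they are integrable. The probability bounds use the following conditions, one at a time.
\begin{description}
\item[(N) Nondegenerate outcomes.] There are $\sigma,q>0$ with $P(|\Gamma_i-y|\ge\sigma)\ge q$ for all $i$ and all $y\in\bbR$.
\item[(D) Discrete outcomes.] Condition (N) holds, and every $\Gamma_i$ takes values in $s\mathbb Z$ for a common $s>0$.
\item[(C) Continuous outcomes.] Every $\Gamma_i$ has an absolutely continuous density $p_i$ on $\bbR$ with $\int|p_i'|<\infty$. We write $S_i\coloneqq-p_i'(\Gamma_i)/p_i(\Gamma_i)$ and $S\coloneqq(S_1,\dots,S_n)$.
\end{description}
Since $\Gamma_i=a_iY_i$ with $1\le|a_i|\le1/\epsilon$, these conditions can be checked on the outcomes. If $|Y|\le M$ and $\mathrm{Var}(Y\mid X,D)\ge v_0>0$, then (N) holds with $\sigma^2=v_0/2$ and $q=v_0/(8M^2)$. Indeed, $v_0\le\sigma^2+4M^2P(|Y_i-y|\ge\sigma)$ for $|y|\le M$, and larger $|y|$ only increases $|Y_i-y|$. If in addition $Y$ is integer-valued and $e$ takes finitely many rational values, then (D) holds. If the law of $Y$ given $(X,D)$ has Fisher information for location at most $I$, then (C) holds with $E[S_i]=0$ and $E[S_i^2]\le I$. We make no assumption on the shape of the CATE.

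The complexity of the class enters through
\[
R\coloneqq E\bigl[h(\Gamma-E\Gamma)\bigr],\qquad\omega\coloneqq E[h(S)],\qquad\omega_+\coloneqq E[h(S)_+].
\]
Suppose that $\Pi$ has VC-subgraph dimension at most $V$, where $V\ge1$. For independent centered $\xi_i$, the standard maximal inequality states that $E\sup_{g\in\calG}|\ip\xi g|\le c_0(V\sum_iE\xi_i^2)^{1/2}$ with a universal constant $c_0$. It follows from symmetrization and the entropy integral for the measure with mass proportional to $\xi_i^2$ at $X_i$ \citep[Lemma~2.3.6, Corollary~2.2.8, Theorem~2.6.7]{vdVW1996}. For bounded outcomes and for bounded Fisher information, respectively, we therefore have
\begin{equation}\label{eq:vc}
R\le c_0\frac M\epsilon\sqrt{Vn},\qquad\omega\le\omega_+\le c_0\sqrt{IVn}.
\end{equation}
These bounds do not depend on the design, so their consequences also hold unconditionally.

\section{Recap of EWM and plug-in approaches}

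\subsection{EWM policy}
Up to a term that does not depend on the policy, the IPW estimator of welfare is $\ip\Gamma g/(2n)$. An EWM solution is thus any
\[
\widehat g\in\argmax_{g\in\calG}\ip\Gamma g .
\]
A point $f\in\calC$ represents a mixture of policies. Its empirical welfare falls short of the maximum by $\Delta(f)/(2n)$, where
\[
\Delta(f)\coloneqq h(\Gamma)-\ip\Gamma f\ge0.
\]
We have $\Delta(f)=0$ if and only if every policy in the mixture is an EWM solution.

Let $U$ be the set on which the convex function $h$ is differentiable. It is a Borel set whose complement is Lebesgue null. For $y\in U$, the unique maximizer of $\ip y\cdot$ over $\calC$ is $\nabla h(y)$, and it belongs to $\calG$. In particular, $\widehat g$ is almost surely unique under (C).

\subsection{Plug-in policy}
Given $\lambda>0$ and a compact regression model $\calF$ with $\calG\subset\calF\subset\calC$, let
\begin{equation}\label{eq:ls}
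\widehat f_\lambda^{\calF}\in\argmin_{f\in\calF}\frac1n\sum_{i=1}^n\Bigl(\frac{\Gamma_i}{\sqrt\lambda}-\sqrt\lambda f_i\Bigr)^2=\argmax_{f\in\calF}\Bigl\{\ip\Gamma f-\frac\lambda2\|f\|^2\Bigr\}.
\end{equation}
Ties here and in EWM are broken in any measurable way. The vector $\lambda\widehat f_\lambda^\calF$ is the least squares CATE estimate in the model $\lambda\calF$.

\citet{Kato2025} takes $\calF=\calG$, and the equality in \eqref{eq:ls} is his equivalence with regularized EWM. For $0$--$1$ policies $\|g\|^2=n$ on $\calG$, which gives his exact result:
\begin{equation}\label{eq:kato}
\text{if }\calG\subset\{-1,1\}^n,\text{ the least squares solutions over $\calG$ are the EWM solutions.}
\end{equation}
For the convex model $\calF=\calC$ we drop the superscript. In this case $\widehat f_\lambda=\proj(\Gamma/\lambda)$, where $\proj$ is the Euclidean projection onto $\calC$, and the fit is characterized by
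\begin{equation}\label{eq:vi}
\ip{\Gamma-\lambda\widehat f_\lambda}{f-\widehat f_\lambda}\le0\qquad\text{for all }f\in\calC.
\end{equation}
Unlike $\widehat g$, it is a $(1/\lambda)$-Lipschitz function of $\Gamma$.

\section{Equivalence between EWM and convex least squares}
We treat $0$--$1$ policies first and $[0,1]$-policies second. We then show that the bounds are sharp, and determine when the equivalence holds without an exceptional event.

\subsection{$0$--$1$ policies}
The first theorem states that \eqref{eq:kato} survives, with high probability, when $\calG$ is replaced by its convex hull.

\begin{theorem}\label{thm:binary}
Let $\calG\subset\{-1,1\}^n$ and $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Under (D),
\[
P\bigl(\Delta(\widehat f_\lambda)>0\bigr)\le\frac{8\lambda R}{q\,\sigma\min\{\sigma,s\}}.
\]
\item Under (C),
\[
P\bigl(\widehat f_\lambda\ne\widehat g\bigr)\le\lambda\omega.
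\]
\end{enumerate}
\end{theorem}

In the settings of \eqref{eq:vc}, both bounds are $O(\lambda\sqrt{Vn})$. With discrete outcomes EWM can have several solutions, and (a) says that the fit is a mixture of them. The proof of each part rests on a lemma that is valid for every compact $\calG\subset[-1,1]^n$.

\paragraph{Discrete outcomes.}
The first lemma shows that empirical welfare is likely to fall off quadratically away from its maximizers. When $\calG$ has two elements, it is an anti-concentration inequality of Kolmogorov--Rogozin type \citep{Rogozin1961}. The idea is to smooth the maximum by rewarding variance. Two distant, nearly optimal policies make the smoothed maximum strongly curved, whereas its average curvature is at most $R$. The resampling step is the one used in stability analysis \citep{Bousquet2002}.

\begin{lemma}\label{lem:isolation}
Assume (N). For $t,k>0$, let $\mathcal E(t,k)$ be the event that there are $f,f^*\in\calC$ with
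\[
\Delta(f^*)=0,\qquad\|f-f^*\|^2\ge k,\qquad\Delta(f)\le t\|f-f^*\|^2.
\]
Then
\[
P\bigl(\mathcal E(t,k)\bigr)\le\frac{16R}{q\sigma^2}\max\Bigl\{t,\frac{2\sigma}k\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\eta\coloneqq8\max\{t,2\sigma/k\}$. For a probability measure $\mu$ on $\calC$, let $m_\mu$ be its mean and $v_\mu\coloneqq\int\|g\|^2d\mu-\|m_\mu\|^2$ its total variance. Define
\[
\Phi(y)\coloneqq\max_\mu\Bigl\{\ip y{m_\mu}+\frac\eta2v_\mu\Bigr\},\qquad y\in\bbR^n.
\]
The objective depends on $\mu$ only through $(m_\mu,\int\|g\|^2d\mu)$, which ranges over a compact convex set. It is the sum of a strictly concave function of the first component and a linear function of the second. Hence the maximum is attained, and all maximizers have the same mean $m(y)$ and therefore the same total variance $v(y)$. By uniqueness and compactness, $m$ and $v$ are continuous. The function $\Phi$ is Lipschitz.

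\emph{Step 1: large variance implies large curvature.}
Fix $y$ and an optimal $\mu$, with mean $m=m(y)$, covariance matrix $\Sigma$, and $v=v(y)=\tr\Sigma$. Let $\mathbf e_i$ be the $i$th unit vector. For $|\theta|\le1/2$, the formula $d\mu_\theta=\{1+\theta(g_i-m_i)\}\,d\mu$ defines a probability measure, because $|g_i-m_i|\le2$. Its mean is $m+\theta\Sigma\mathbf e_i$, and $\int\|g\|^2d\mu_\theta$ is affine in $\theta$. The objective at $(y,\mu_\theta)$ is thus a quadratic in $\theta$ with leading coefficient $-\frac\eta2\|\Sigma\mathbf e_i\|^2$. It is maximized at the interior point $\theta=0$, so it equals $\Phi(y)-\frac\eta2\theta^2\|\Sigma\mathbf e_i\|^2$. Also, $\|\Sigma\mathbf e_i\|^2=\sum_j\Sigma_{ij}^2\le\Sigma_{ii}v$. Using $\mu_\theta$ as a candidate at $y+z\mathbf e_i$, we obtain for every $z\in\bbR$
\[
B_i(y,z)\coloneqq\Phi(y+z\mathbf e_i)-\Phi(y)-z\,m_i(y)\ge\Sigma_{ii}\Bigl(\theta z-\frac\eta2v\theta^2\Bigr).
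\]
The choice $\theta=0$ shows that $B_i\ge0$. If $v\ge2\sigma/\eta$ and $|z|\ge\sigma$, the choice $\theta=\sign(z)\,\sigma/(\eta v)$ is allowed and gives $B_i(y,z)\ge\Sigma_{ii}\sigma^2/(2\eta v)$. Let $\Gamma'$ be an independent copy of $\Gamma$. By (N) and $\sum_i\Sigma_{ii}=v$,
\begin{equation}\label{eq:curv}
\sum_{i=1}^nE\bigl[B_i(y,\Gamma_i'-y_i)\bigr]\ge\frac{q\sigma^2}{2\eta}\,\mathbf 1\{v(y)\ge2\sigma/\eta\}\qquad\text{for every }y.
\end{equation}

\emph{Step 2: the average curvature is at most $R$.}
Replacing $\Gamma_i$ by $\Gamma_i'$ does not change the law of $\Gamma$, so the two terms involving $\Phi$ cancel in expectation. Since $m(\Gamma)\in\calC$,
\[
\sum_{i=1}^nE\bigl[B_i(\Gamma,\Gamma_i'-\Gamma_i)\bigr]=\sum_{i=1}^nE\bigl[(\Gamma_i-\Gamma_i')\,m_i(\Gamma)\bigr]=E\ip{\Gamma-E\Gamma}{m(\Gamma)}\le R.
\]
Together with \eqref{eq:curv}, this gives
\begin{equation}\label{eq:vtail}
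P\bigl(v(\Gamma)\ge2\sigma/\eta\bigr)\le\frac{2\eta R}{q\sigma^2}.
\end{equation}

\emph{Step 3: the event implies large variance.}
On $\mathcal E(t,k)$, put $\rho\coloneqq\|f-f^*\|^2$. The uniform measure on $\{f,f^*\}$ has total variance $\rho/4$. Since $t\le\eta/8$,
\[
h(\Gamma)+\frac\eta2v(\Gamma)\ge\Phi(\Gamma)\ge h(\Gamma)-\frac{t\rho}2+\frac{\eta\rho}8\ge h(\Gamma)+\frac{\eta\rho}{16}.
\]
Hence $v(\Gamma)\ge\rho/8\ge k/8\ge2\sigma/\eta$, and \eqref{eq:vtail} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(a)]
Write $\widehat f_\lambda$ as a convex combination of elements of $\calG$ with positive weights. By \eqref{eq:vi}, each of these elements maximizes $\ip{\Gamma-\lambda\widehat f_\lambda}\cdot$ over $\calC$. If $\Delta(\widehat f_\lambda)>0$, then one of them, say $g$, has $\Delta(g)>0$. The entries of $\widehat g-g$ lie in $\{-2,0,2\}$, so $\Delta(g)\in2s\mathbb Z$ and
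\[
2s\le\Delta(g)=\ip\Gamma{\widehat g-g}\le\lambda\ip{\widehat f_\lambda}{\widehat g-g}\le\lambda\|\widehat g-g\|_1=\frac\lambda2\|\widehat g-g\|^2.
\]
Thus $\mathcal E(\lambda/2,\,4s/\lambda)$ occurs. By Lemma~\ref{lem:isolation}, its probability is at most $8\lambda R\max\{1,\sigma/s\}/(q\sigma^2)$.
\end{proof}

\paragraph{Continuous outcomes.}
Here we use the degrees of freedom of the regression. Computing them by integration by parts is due to \citet{Stein1981}, and their relation to the faces of a convex model is known from \citet{Meyer2000}.

\begin{lemma}\label{lem:stein}
For Lebesgue almost every $z$, the Jacobian $J(z)$ of $\proj$ exists, is symmetric and positive semidefinite, and satisfies
\[
J(z)z=J(z)\proj(z),\qquad\tr J(z)\ge\mathbf 1\{\proj(z)\notin\calG\}.
\]
Under (C), for every $t>0$,
\[
P(\widehat f_t\notin\calG)\le E[\tr J(\Gamma/t)]\le t\omega.
\]
\end{lemma}

\begin{proof}
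The map $\proj$ is $1$-Lipschitz and is the gradient of the convex function $z\mapsto\max_{f\in\calC}\{\ip zf-\|f\|^2/2\}$. Its Jacobian therefore exists and is symmetric and positive semidefinite almost everywhere. The map is constant on the segment from $\proj(z)$ to $z$, so $J(z)(z-\proj(z))=0$.

If $\proj(z)\notin\calG$, then $\proj(z)$ is not an extreme point of $\calC$, so $\proj(z)\pm u\in\calC$ for some $u\ne0$. The variational inequality gives $\ip{z-\proj(z)}u=0$, and then $\proj(z+\theta u)=\proj(z)+\theta u$ for $|\theta|\le1$. Hence $J(z)u=u$ and $\tr J(z)\ge1$.

The field $y\mapsto\proj(y/t)$ is bounded and Lipschitz, with divergence $t^{-1}\tr J(y/t)$. Under (C), each $p_i$ vanishes at infinity, and $p_i'=0$ almost everywhere on $\{p_i=0\}$. Integrating by parts in each coordinate gives
\[
t^{-1}E[\tr J(\Gamma/t)]=E\ip S{\widehat f_t}\le E[h(S)]=\omega.\qedhere
\]
\end{proof}

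\begin{proof}[Proof of Theorem~\ref{thm:binary}(b)]
If $\widehat f_\lambda\in\calG$, then it also solves least squares over $\calG$. By \eqref{eq:kato} it is an EWM solution, and this solution is almost surely unique. Lemma~\ref{lem:stein} bounds the probability that $\widehat f_\lambda\notin\calG$.
\end{proof}

\subsection{$[0,1]$-policies}
For randomized policies the set $\calG$ may be curved, and the least squares fit may then differ from $\widehat g$ at every $\lambda>0$. The next theorem shows that the same range of $\lambda$ still makes the two approaches interchangeable. It covers the estimator of \citet{Kato2025}, its convex version, and every model in between.

\begin{theorem}\label{thm:randomized}
Let $\calG\subset[-1,1]^n$ and $\calF$ be compact with $\calG\subset\calF\subset\calC$, and let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Under (N), for every $\delta>0$,
\[
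P\bigl(\|\widehat f_\lambda^\calF-\widehat g\|_n\ge\delta\bigr)\le\frac{16R}{q\sigma^2}\max\Bigl\{\frac\lambda\delta,\frac{2\sigma}{n\delta^2}\Bigr\}.
\]
\item Under (C), $E\|\widehat f_\lambda-\widehat g\|_n\le\lambda\omega$ and $E\|\widehat f^\calF_\lambda-\widehat g\|_n\le3\lambda\omega$.
\item Under (C), for every Borel set $B\subset\bbR^n$,
\[
\bigl|P(\widehat f_\lambda^\calF\in B)-P(\widehat g\in B)\bigr|\le\lambda\omega_+.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $f=\widehat f_\lambda^\calF$. Since $\widehat g\in\calF$, \eqref{eq:ls} gives
\begin{equation}\label{eq:basic}
\Delta(f)\le\frac\lambda2\bigl(\|\widehat g\|^2-\|f\|^2\bigr)\le\lambda\sqrt n\,\|f-\widehat g\|.
\end{equation}
If $\|f-\widehat g\|\ge\delta\sqrt n$, then $\mathcal E(\lambda/\delta,\,n\delta^2)$ occurs, and Lemma~\ref{lem:isolation} applies.

(b) We bound the length of the path $t\mapsto\widehat f_t=\proj(\Gamma/t)$. The path is locally Lipschitz on $(0,\infty)$. By \eqref{eq:basic} and the uniqueness of the maximizer over $\calC$, it converges almost surely to $\widehat g$ as $t\downarrow0$. By Fubini's theorem, almost surely, the first part of Lemma~\ref{lem:stein} applies at $z=\Gamma/t$ for almost every $t$. At such $t$,
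\[
\frac{d}{dt}\widehat f_t=-\frac1tJ(\Gamma/t)\frac\Gamma t=-\frac1tJ(\Gamma/t)\widehat f_t .
\]
The operator norm of $J$ is at most its trace, and $\|\widehat f_t\|_n\le1$. Therefore
\[
E\|\widehat f_\lambda-\widehat g\|_n\le\int_0^\lambda\frac1tE[\tr J(\Gamma/t)]\,dt\le\lambda\omega.
\]
If $\widehat f_\lambda\in\calG$, then it is also the unique nearest point to $\Gamma/\lambda$ in $\calF$, so $\widehat f_\lambda^\calF=\widehat f_\lambda$. Otherwise $\|\widehat f_\lambda^\calF-\widehat f_\lambda\|_n\le2$, and this case has probability at most $\lambda\omega$. The second bound follows.

(c) For $t>0$ and $y\in U$, let $\Psi_t(y)\coloneqq y+t\nabla h(y)$. By \eqref{eq:vi}, $\proj(\Psi_t(y)/t)=\nabla h(y)\in\calG$. Hence least squares over $\calF$ on the data $\Psi_\lambda(y)$ returns exactly the EWM solution for the data $y$.

The gradient of $h$ is monotone, so $\|\Psi_t(y)-\Psi_t(y')\|\ge\|y-y'\|$. Thus $\Psi_t$ is an injective Borel map with a $1$-Lipschitz inverse. It maps Borel sets to Borel sets and does not decrease their Lebesgue measure. Consequently, for Borel $A\subset U$ and Borel $\varphi\ge0$,
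\begin{equation}\label{eq:expand}
\int_A\varphi(\Psi_t(y))\,dy\le\int_{\Psi_t(A)}\varphi(z)\,dz.
\end{equation}
Let $p$ be a smooth density with integrable gradient. Applying \eqref{eq:expand} in the first and last steps, we obtain
\begin{align*}
\int_Ap-\int_{\Psi_\lambda(A)}p&\le\int_A\bigl\{p(y)-p(\Psi_\lambda(y))\bigr\}\,dy\\
&=\int_0^\lambda\!\!\int_A\ip{-\nabla p(\Psi_t(y))}{\nabla h(y)}\,dy\,dt\\
&\le\int_0^\lambda\!\!\int_Ah\bigl(-\nabla p(\Psi_t(y))\bigr)_+\,dy\,dt\le\lambda\int_{\bbR^n}h(-\nabla p)_+ .
\end{align*}
Both ends of this chain are continuous in $p$ for the norm $\int|p|+\int\|\nabla p\|$. By mollification, the inequality extends to $p=\prod_ip_i$. For this density, the right side equals $\lambda\omega_+$ because $h$ is positively homogeneous.

Take $A=\{y\in U:\nabla h(y)\in B\}$. Then $\int_Ap=P(\widehat g\in B)$ and $\int_{\Psi_\lambda(A)}p\le P(\widehat f_\lambda^\calF\in B)$. This proves one direction, and the complement of $B$ gives the other.
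\end{proof}

For a VC class and bounded outcomes, the bound in (a) is of order $\lambda\sqrt{Vn}/\delta+\sqrt{V/n}/\delta^2$. Beyond the assumptions of \citet{Kato2025}, it needs only a lower bound on the conditional variance of the outcome.

Part (c) extends beyond the sample. Suppose that both approaches turn a fitted vector into a policy on $\calX$ by the same measurable rule, which may depend on the design. Then the laws of the two policies, and of their regrets, are also within $\lambda\omega_+$ in total variation. Under \eqref{eq:vc}, every limit law for the EWM policy or its regret therefore holds for least squares whenever $\lambda\sqrt{Vn}\to0$.

\subsection{Sharpness}
We first consider a benchmark in which $\Gamma$ is standard Gaussian, as in a balanced experiment with $Y_0,Y_1\sim N(0,1/4)$ independently of $X$. Then $S=\Gamma$, and $\omega$ is the Gaussian width of $\calG$. Part (a) below shows that $1/\omega$ is the correct scale for each individual class. Its proof starts from the shifted-cone representation of \citet{FKPS2025}. Part (b) compares least squares with every other estimator that is equally stable.

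\begin{theorem}\label{thm:sharp}
Let $\calG\subset\{-1,1\}^n$, let $\Gamma$ be standard Gaussian, and let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item $\exp(-\lambda\omega-n\lambda^2/2)\le P(\widehat f_\lambda=\widehat g)\le\exp(-\lambda\omega)$.
\item For every $(1/\lambda)$-Lipschitz map $T\colon\bbR^n\to\bbR^n$ and every $\theta\in(0,1)$,
\[
P\bigl(T(\Gamma)=\widehat g\bigr)\le\exp\Bigl(-\theta\lambda\omega+\frac{\theta n\lambda^2}{2(1-\theta)}\Bigr).
\]
\end{enumerate}
In particular, suppose that $\omega^2/n\to\infty$ and $\lambda\omega\to x\in[0,\infty)$ along a sequence of problems. Then $P(\widehat f_\lambda=\widehat g)\to e^{-x}$, and $\limsup P(T(\Gamma)=\widehat g)\le e^{-x}$ for every sequence of $(1/\lambda)$-Lipschitz estimators.
\end{theorem}

\begin{proof}
The function $h$ is $\sqrt n$-Lipschitz. Jensen's inequality and Gaussian concentration \citep[Theorem~5.5]{BLM2013} give
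\begin{equation}\label{eq:mgf}
e^{-u\omega}\le E\bigl[e^{-uh(\Gamma)}\bigr]\le e^{-u\omega+nu^2/2}\qquad\text{for all }u>0.
\end{equation}
Let $\phi$ be the standard Gaussian density on $\bbR^n$.

(a) The cones $N_g\coloneqq\{y:\ip yg=h(y)\}$, $g\in\calG$, partition $\bbR^n$ up to a null set. By \eqref{eq:vi}, $\widehat f_\lambda=g$ if and only if $\Gamma\in N_g+\lambda g$. The events $\{\widehat f_\lambda=\widehat g\}$ and $\{\widehat f_\lambda\in\calG\}$ agree almost surely, so
\[
P(\widehat f_\lambda=\widehat g)=\sum_{g\in\calG}\int_{N_g}\phi(y+\lambda g)\,dy=e^{-n\lambda^2/2}E\bigl[e^{-\lambda h(\Gamma)}\bigr].
\]
Now apply \eqref{eq:mgf} with $u=\lambda$.

(b) Let $A_g\coloneqq\{y\in U:T(y)=\nabla h(y)=g\}$ and $A\coloneqq\bigcup_gA_g$, and fix $t\in(0,\lambda)$. If $y\in A_g$ and $y'\in A_{g'}$ with $g\ne g'$, then $\|y-y'\|\ge\lambda\|g-g'\|>t\|g-g'\|$. The translates $A_g-tg$ are therefore disjoint, and
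\[
1\ge\sum_{g\in\calG}\int_{A_g}\phi(y-tg)\,dy=e^{-nt^2/2}E\bigl[\mathbf 1_A(\Gamma)e^{th(\Gamma)}\bigr].
\]
By H\"older's inequality and \eqref{eq:mgf} with $u=t\theta/(1-\theta)$,
\[
P(\Gamma\in A)\le\Bigl(E\bigl[\mathbf 1_A(\Gamma)e^{th(\Gamma)}\bigr]\Bigr)^\theta\Bigl(E\bigl[e^{-uh(\Gamma)}\bigr]\Bigr)^{1-\theta}\le\exp\Bigl(-\theta t\omega+\frac{\theta nt^2}{2(1-\theta)}\Bigr).
\]
Letting $t\uparrow\lambda$ proves (b). For the last statement, note that $n\lambda^2\to0$, take limits in (a) and (b), and let $\theta\uparrow1$.
\end{proof}

\paragraph{Stratified policies.}
Divide the sample into $V$ strata of size $k=n/V$, and let $\Pi$ consist of the $0$--$1$ policies that are constant on strata. This class has VC dimension $V$. In the Gaussian benchmark $\omega=\sqrt{Vn}\,E|\Gamma_1|$, so the order in \eqref{eq:vc} is attained.

The same class shows sharpness for discrete outcomes. Let the $\Gamma_i$ be fair signs. On each stratum, $\widehat f_\lambda$ is the stratum mean divided by $\lambda$ and clipped to $[-1,1]$. Hence $\Delta(\widehat f_\lambda)>0$ as soon as one stratum sum has absolute value in $(0,\lambda k)$. By Stirling's formula, each attainable value of the sum in $[-\sqrt k,\sqrt k]$ has probability of order $k^{-1/2}$. For $3/k\le\lambda\le k^{-1/2}$, each stratum therefore fails with probability at least $c\lambda\sqrt k$, where $c>0$ is universal, and
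\[
P\bigl(\Delta(\widehat f_\lambda)=0\bigr)\le\exp\bigl(-c\lambda\sqrt{Vn}\bigr).
\]
For $V=1$ and even $n$, we have $\widehat f_\lambda=0$ with probability of order $n^{-1/2}$, whatever the value of $\lambda$. The second term in Theorem~\ref{thm:randomized}(a) thus cannot be dropped.

\paragraph{Role of the conditions.}
Condition (N) gives closeness, but it does not give exactness at the same scale. Let $\Pi$ consist of the policies that treat exactly one of $n\ge2$ units, so that $V=1$, and let the $\Gamma_i$ be uniform on $[0,1]$. By \eqref{eq:vi}, $\widehat f_\lambda=\widehat g$ if and only if the two largest pseudo-outcomes differ by at least $2\lambda$. For $\lambda\le1/2$ this has probability $(1-2\lambda)^n$, so exactness requires $\lambda=O(1/n)$.

\subsection{Equivalence for every sample}
The identity \eqref{eq:kato} holds for all outcomes, whereas Theorem~\ref{thm:binary} has an exceptional event. We now ask whether any convex model avoids that event. We allow the fit to be thresholded at zero, as is usual for plug-in policies.

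Let $\calG\subset\{-1,1\}^n$, and let $\calA$ be the family of treated sets $\{i:g_i=1\}$, $g\in\calG$. We call $\calA$ a \emph{lattice} if it is closed under pairwise unions and intersections. For the fixed design, a CATE estimator is a map $T\colon\bbR^n\to\bbR^n$ from pseudo-outcomes to fitted values. Its plug-in policy treats the set $A_T(y)\coloneqq\{i:T_i(y)\ge0\}$. We call $T$ \emph{feasible} if $A_T(y)\in\calA$ for all $y$. With $y(A)\coloneqq\sum_{i\in A}y_i$, define
\[
\ell_T(y)\coloneqq\max_{A\in\calA}y(A)-y(A_T(y)),\qquad L(T)\coloneqq\sup_{\|y\|_1=1}\ell_T(y).
\]
The best and worst unrestricted assignments differ in empirical welfare by $\|y\|_1/n$, so $L(T)$ measures the loss as a fraction of this range.

\begin{theorem}\label{thm:lattice}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\calA$ is a lattice, then for every $\lambda>0$ the estimator $T(y)=\lambda\proj(y/\lambda)$ is feasible and has $\ell_T(y)=0$ for all $y$.
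\item If $\calA$ is not a lattice, then every continuous feasible $T$ has $L(T)\ge1/4$.
\item There is a family $\calA$ for which the infimum of $L(T)$ over continuous feasible $T$ equals $1/4$.
\end{enumerate}
\end{theorem}

Part (a) is the level-set property of isotonic regression \citep{Barlow1972,Jordan2022}, and we include its short proof for completeness. \citet{KST2021} obtain a related result for monotone policies under the hinge loss. The new statements are (b) and (c). Fixed-point arguments have been used for other limits on stable learning by \citet{Chase2023}.

\begin{proof}
(a) Write $f=\proj(y/\lambda)=\sum_j\alpha_jg^{(j)}$ as a convex combination of elements of $\calG$ with treated sets $A_j$. For $t\in(-1,1]$,
\[
\{i:f_i\ge t\}=\bigcup_{\mathcal J:\ \sum_{j\in\mathcal J}\alpha_j\ge(1+t)/2}\ \ \bigcap_{j\in\mathcal J}A_j\ \in\calA .
\]
Let $g^t\in\calG$ be the sign vector of this set. Then $f=\frac12\int_{-1}^1g^t\,dt$. By \eqref{eq:vi}, $f$ maximizes $\ip{y-\lambda f}\cdot$ over $\calC$, and hence so does $g^t$ for almost every $t$. Since $g^t=g^0$ on an interval to the left of zero, $g^0$ is such a maximizer. It also maximizes $\ip f\cdot$ over $[-1,1]^n$. Therefore it maximizes $\ip y\cdot$ over $\calC$, and its treated set is $A_T(y)$.

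(b) Choose $A,A'\in\calA$ and $H\in\{A\cup A',A\cap A'\}$ with $H\notin\calA$. Let $K\subset\{1,\dots,n\}$ be a minimal set such that no member of $\calA$ agrees with $H$ on all of $K$. At each index, $H$ agrees with $A$ or with $A'$, so $|K|\ge2$. By minimality, for each $i\in K$ some member of $\calA$ differs from $H$ within $K$ at $i$ only. Put $K_1\coloneqq K\cap H$ and $K_0\coloneqq K\setminus H$.

For a probability vector $w$ on $K$, let $y^w$ have entries $w_i$ on $K_1$, entries $-w_i$ on $K_0$, and zeros elsewhere. Then $\|y^w\|_1=1$, and the maximum of $y^w(\cdot)$ over $\calA$ is $y^w(H)-\min_{i\in K}w_i$. Let $Z(w)$ be the set of $i\in K$ at which $A_T(y^w)$ and $H$ disagree. We have
\begin{equation}\label{eq:loss}
\ell_T(y^w)=w(Z(w))-\min_{i\in K}w_i .
\end{equation}
By feasibility $Z(w)\ne\emptyset$, so the sets $O_i\coloneqq\{w:i\in Z(w)\}$ cover the simplex. By continuity of $T$, the set $O_i$ is relatively open for $i\in K_1$ and closed for $i\in K_0$.

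Fix $r>0$, and replace each $O_i$ with $i\in K_0$ by its open $r$-neighborhood. Take a partition of unity $(\psi_i)_{i\in K}$ subordinate to the resulting open cover. It is a continuous map of the simplex into itself, so Brouwer's theorem gives a fixed point $w^r$. If $w_i^r>0$, then $\psi_i(w^r)>0$. This implies $w^r\in O_i$ when $i\in K_1$, and $\dist(w^r,O_i)<r$ when $i\in K_0$.

Let $w^r\to w$ along a sequence $r\downarrow0$. Then $Z(w^r)$ contains every $i\in K_1$ with $w_i^r>0$, and by closedness $Z(w)$ contains every $i\in K_0$ with $w_i>0$. Applying \eqref{eq:loss} at $w^r$ and at $w$, we obtain
\[
L(T)\ge\beta-\min_{i\in K}w_i,\qquad\text{where }\beta\coloneqq\max\{w(K_0),w(K_1)\}\ge\frac12.
\]
If $|K|\ge3$, then $K_0$ or $K_1$ has at least two elements. Hence $\min_iw_i\le\beta/2$ and $L(T)\ge1/4$. If $|K|=2$, then $A$ disagrees with $H$ at one index of $K$, and $A'$ disagrees with $H$ at the other. Both indices then lie in the symmetric difference of $A$ and $A'$, so $K=K_1$ or $K=K_0$. In this case $\beta=1$ and $L(T)\ge1/2$.

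(c) Let $n=3$, and let $\calA$ contain all subsets of $\{1,2,3\}$ except $\{1,2\}$. This is not a lattice. Put $b\coloneqq(\min\{y_1,y_2\})_+$ and $c\coloneqq(-y_3)_+$, so that $\max_{A\in\calA}y(A)=\sum_i(y_i)_+-\min\{b,c\}$. For $r>0$, define the closed sets
\[
Q_3\coloneqq\{y:y_3\ge-2b\},\qquad Q_i\coloneqq\{y:y_i\ge(y_{3-i})_++r\}\cup\{y\in Q_3:y_i\ge0\}\quad(i=1,2).
\]
The estimator $T_i(y)\coloneqq-\dist(y,Q_i)$ is continuous and treats unit $i$ exactly on $Q_i$. It is feasible because $Q_1\cap Q_2\subset Q_3$.

Let $\|y\|_1=1$, so that $2b+c\le1$. On $Q_3$ we have $c\le2b$, and hence $c\le1/2$. There the policy attains $\sum_i(y_i)_+-c$, so $\ell_T(y)=(c-b)_+\le c/2\le1/4$. Outside $Q_3$ we have $c>2b$, and hence $b<1/4$. Suppose by symmetry that $y_1\ge y_2$. Units $2$ and $3$ are untreated, and unit $1$ is treated exactly when $y_1\ge b+r$. The policy attains at least $\sum_i(y_i)_+-2b-r$, so $\ell_T(y)\le b+r$. Thus $L(T)\le1/4+r$ for every $r>0$, and (b) gives the matching lower bound.
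\end{proof}

Least squares over any closed convex model is continuous in $y$. Hence some convex model reproduces EWM for all outcomes if and only if $\calA$ is a lattice. Rescaling the argument of $T$ shows that (b) holds in relative terms on every sphere $\|y\|_1=\text{constant}$, so bounding the outcomes does not help. Stratified policies and monotone policies form lattices. Linear eligibility rules do not, even for a single covariate with three distinct values: one can treat only the lowest value or only the highest, but not just these two.

\section{Computational implications}
The convex fit can certify its own success. For $0$--$1$ policies, a fit with all entries equal to $\pm1$ belongs to $\calG$, and is an EWM solution by \eqref{eq:kato}. The fit also need not be computed exactly. The criterion $\ip\Gamma f-\lambda\|f\|^2/2$ is $\lambda$-strongly concave, so any $f\in\calC$ whose value is less than $\lambda/2$ below the maximum satisfies $\|f-\widehat f_\lambda\|<1$. On the event $\widehat f_\lambda=\widehat g$, taking signs of such an $f$ returns the EWM policy. Under the conditions of Theorem~\ref{thm:binary}(b) and \eqref{eq:vc}, we may take $\lambda$ of order $1/\sqrt{Vn}$. This permits a tolerance larger by a factor of order $\sqrt{n/V}$ than a bound based on the dimension alone.

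Convexity does not make the problem tractable for every class. The set $\calC$ may have no short description, and by Theorem~\ref{thm:binary} a solver for the convex problem also attains the maximal empirical welfare on most samples. For a lattice, $\calC$ is described by coordinate bounds and by inequalities $f_i\le f_j$, one for each pair such that every policy treating $i$ also treats $j$. The fit is then a bounded isotonic regression, and by Theorem~\ref{thm:lattice}(a) any value of $\lambda$ can be used.

\section{Conclusion}
We have shown that the equivalence between EWM and least squares extends to convex regression models at a positive scale, and that the largest admissible scale is governed by the complexity of the policy class. For $0$--$1$ policies with discrete or smoothly distributed outcomes, the equivalence is exact with high probability. For randomized policies it holds in distance and, for smoothly distributed outcomes, in law. It can be made to hold on every sample precisely when the treated sets form a lattice.

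Theorems~\ref{thm:binary} and~\ref{thm:randomized} use only the linearity of empirical welfare and the conditions on $\Gamma$, so they have further uses. Doubly robust pseudo-outcomes with nuisance functions fitted on an independent sample have the form $a_iY_i+b_i$ with $|a_i|\ge1$. Given that sample, they inherit (N) or (C) from the outcomes, however poorly the nuisance functions are estimated. With several treatments, let $e(d\mid x)$ and $\pi(d\mid x)$ be the probabilities of treatment $d$ in the data and under the policy. Taking $\Gamma_i=Y_i/e(D_i\mid X_i)$ and $g_i=2\pi(D_i\mid X_i)-1$ again makes the IPW welfare a constant plus $\ip\Gamma g/(2n)$, so both theorems apply with the corresponding set $\calG$.

\end{document}
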